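\documentclass{article}
\usepackage[a4paper,total={6in,8.5in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dsr}{d_{\mathrm{sR}}}
\DeclareMathOperator{\Int}{Int}
\DeclareMathOperator{\pack}{pack}
\DeclareMathOperator{\re}{Re}

\title{Null-Controllability of the Heat Equation on Smooth
Almost-Riemannian Surfaces: Step Four Is Critical}
\author{Claude}
\date{Autonomous unpublished manuscript}

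\begin{document}
\maketitle

\begin{abstract}
We consider the heat equation on an almost-Riemannian surface with a smooth
positive density, and a non-characteristic singular arc of constant step that is
not contained in the closure of the control zone. If the step is at least five,
null-controllability fails in every time. If the step is four, it requires a
positive time. Neither separation of variables nor analyticity is assumed, and
both facts extend to arbitrary singular sets through a condition on the metric
dimension of the uncontrolled region. At steps two and three, no such general
obstruction exists. On a closed surface whose singular set is a circle of step
two or three, near which the structure and the density are rotation invariant, we
construct arbitrarily small smooth perturbations of the density for which
null-controllability holds in every time, from every open set that meets each
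component of the regular region.
\end{abstract}

\tableofcontents

\section{Introduction}

On a compact Riemannian manifold, the heat equation can be driven to zero from
any nonempty open set in any time \cite{LR}. For the Grushin operator
$\partial_x^2+x^{2\gamma}\partial_y^2$, controlled away from $\{x=0\}$, a positive
time is needed when $\gamma=1$, and no time is sufficient when $\gamma>1$
\cite{BCG}. Vanlaere \cite{V} carried these obstructions over to
almost-Riemannian surfaces on which the variables separate near the singular set,
and asked what happens without that assumption. Boulard, Hayat and Tr\'elat
\cite{BHT} then treated coefficients that are analytic near a singular circle, or
sufficiently Gevrey when $\gamma>1$.

This paper deals with coefficients that are only $C^\infty$. In this class the
threshold moves: the smallest exponent that always obstructs small-time
null-controllability is $\gamma=3$, that is, step four.

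\subsection{The sub-Riemannian setting}

Let $\cM$ be a smooth connected surface, with or without boundary, carrying a
smooth almost-Riemannian structure \cite[Chapter 9]{ABB}. Locally the structure
is given by a frame $(X,Y)$ of smooth vector fields whose iterated brackets span
the tangent plane. The \emph{step} at a point is the bracket length needed there,
and the \emph{singular set} $\cZ$ is the set where the step exceeds one. The
sub-Riemannian distance is denoted by $\dsr$. Given a curve through an interior
point, transverse there to a nonzero horizontal vector, there are local
coordinates in which the curve is $\{x=0\}$, and a frame of the form
\begin{equation}\label{normal}
X=\partial_x,\qquad Y=q(x,y)\partial_y
\end{equation}
(see \cite[Lemma 1]{ABS}).

Let $\mu$ be a smooth positive density. We write $|\nabla u|^2=|Xu|^2+|Yu|^2$,
and $\Delta\le0$ denotes the Friedrichs realization of
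$\operatorname{div}_\mu\nabla$ on $C_c^\infty(\Int\cM)\subset L^2(\cM,\mu)$. The
control zone $\omega$ is a nonempty open subset of $\cM$. Each of the two
hypotheses below, in which $\gamma\ge1$ is an integer, is used in one theorem.

\begin{description}
\item[G] There is a point $p\in\Int\cM\setminus\overline\omega$, with coordinates
centered at $p$ in which \eqref{normal} holds with $q=x^\gamma e^{\varphi(x,y)}$
and $\varphi$ smooth.
\item[S] $\cM$ is compact without boundary, and $\cZ$ is the circle $\{x=0\}$ in a
neighborhood $(-a_0,a_0)\times\T$, $\T=\mathbb{R}/2\pi\Z$, on which
\[
X=\partial_x,\qquad Y=q(x)\partial_y,\qquad \mu=h(x)\,dx\,dy,
\]
with $q(x)/x^\gamma$ smooth and positive.
\end{description}
In both cases the step on $\{x=0\}$ is $\gamma+1$.

\begin{remark}\label{rem:G}
Hypothesis G holds at any point $p\in\Int\cM\setminus\overline\omega$ near which
$\cZ$ is a non-characteristic curve of constant step $\gamma+1$. In particular, it
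follows from the assumptions H0 and H1-loc of \cite{V}. Indeed, take
$\cZ=\{x=0\}$ in \eqref{normal}, and write $q=x^j\tilde q$ with $j$ maximal. A
bracket of length at most $j+1$ that contains $Y$ at least twice vanishes on
$\cZ$. So the step at $(0,y)$ is $j+1$ if $\tilde q(0,y)\ne0$, and is larger
otherwise. Since the step is constant, $j=\gamma$ and $\tilde q$ has no zero on
$\cZ$.
\end{remark}

\subsection{The control problem and main results}

We consider, with Dirichlet conditions if $\partial\cM\neq\emptyset$, the system
\begin{equation}\label{system}
\partial_tu-\Delta u=\one_\omega v\quad\text{in }(0,T)\times\cM,\qquad u(0)=u_0.
\end{equation}

\begin{definition}
System \eqref{system} is \emph{null-controllable in time $T$} if each
$u_0\in L^2(\cM)$ admits a control $v\in L^2((0,T)\times\cM)$ for which $u(T)=0$.
The infimum of such times is denoted by $T(\omega)\in[0,\infty]$.
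\end{definition}

\begin{theorem}\label{th:step}
Assume G, and let $\mu$ be any smooth positive density.
\begin{enumerate}
\item[(i)] If $\gamma\ge4$, then $T(\omega)=\infty$.
\item[(ii)] If $\gamma=3$, then
$T(\omega)\ge c\min\{L_0,\dsr(p,\omega)\}^2>0$, where $c$ is an absolute constant
and $L_0$ depends only on $p$, on the structure and on $\mu$.
\end{enumerate}
\end{theorem}

The obstruction does not require any assumption on the shape of $\cZ$. For a
compact set $\cK$, let $\pack(\cK,r)$ be the largest number of points of $\cK$ at
mutual sub-Riemannian distances at least $r$, and put
\[
\mathfrak p(\cK)=\limsup_{r\to0}r^4\pack(\cK,r).
\]

\begin{theorem}\label{th:dim}
Consider any smooth almost-Riemannian surface with a smooth positive density, and
a compact set $\cK\subset\Int\cM\setminus\overline\omega$. If $\mathfrak p(\cK)>0$,
then $T(\omega)>0$. If $\mathfrak p(\cK)=\infty$, then $T(\omega)=\infty$. In
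particular, $T(\omega)=\infty$ whenever $\Int\cM\setminus\overline\omega$ has
Hausdorff dimension greater than $4$ for $\dsr$.
\end{theorem}

The last theorem shows that the restriction $\gamma\ge3$ in
Theorem~\ref{th:step} is necessary.

\begin{theorem}\label{th:pos}
Assume S with $\gamma\in\{1,2\}$. Let $s>(\gamma+1)/2$, and let $\mathcal U$ be a
neighborhood of $\cZ$. There are smooth positive densities $\mu_\eps$,
$0<\eps\le\eps_0$, with the following properties.
\begin{enumerate}
\item[(i)] $\mu_\eps=\mu$ outside $\mathcal U$, and $\mu_\eps\to\mu$ in $C^\infty$
as $\eps\to0$.
\item[(ii)] Near $\cZ$, $\mu_\eps=h_\eps\,dx\,dy$ with $h_\eps$ Gevrey of order $s$
in $y$, in the sense that
$|\partial_x^j\partial_y^kh_\eps|\le C_jC^k(k!)^s$ for all $j,k$.
\item[(iii)] For the density $\mu_\eps$, system \eqref{system} is null-controllable
in every time $T>0$, from every open set $\omega$ that meets each connected
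component of $\cM\setminus\cZ$.
\end{enumerate}
\end{theorem}

For $\gamma=3$, we do not decide whether $T(\omega)$ can be finite under G.

\subsection{State of the art}

The study of Grushin heat equations began in \cite{BCG}. For $\gamma=1$, the
minimal time for two symmetric strips was found in \cite{BMM}. Obstructions for
control zones that miss a horizontal strip or a rectangle appear in
\cite{K,DKR}, and the Grushin sphere is treated in \cite{Ta}. For the model
operator on $\mathbb{R}^2$ with $\gamma>1$, null-controllability fails when a
horizontal strip is uncontrolled \cite[Proposition 1.3]{HWY}. These works all
rely on Fourier analysis in $y$.

The main theorem of \cite{V} assumes that $Y=q(x)r(y)\partial_y$ and
$\mu=h(x)\,dx\,dy$ near the singular set. For $\gamma=1$, it bounds $T(\omega)$
from below by an Agmon distance. For $\gamma>1$, it gives $T(\omega)=\infty$
provided that $\dsr(\omega,\cZ)>0$. When $\gamma\ge4$, Theorem~\ref{th:step}
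removes both separation assumptions, and needs only one singular point outside
$\overline\omega$. When $\gamma\le2$, Theorem~\ref{th:pos} shows that the
conclusions of \cite{V} become false if the assumption on $\mu$ alone is dropped.

The closest later work is \cite{BHT}, set on closed surfaces whose structure and
density are analytic near a singular circle. At step two, it determines
$T(\omega)$ for thin uncontrolled collars, and shows that $T(\omega)>0$ when the
circle is not contained in $\overline\omega$ (Theorem A and Corollary 1.3 there).
At step $\gamma+1\ge3$, it proves that $T(\omega)=\infty$ when $\omega$ is at
positive distance from the whole circle (Theorem B), and it extends this to
tangential Gevrey regularity of order $s<(\gamma+1)/2$ (Theorem 5.7).
Theorems~\ref{th:step} and~\ref{th:dim} are local, and require no regularity
beyond $C^\infty$. Theorem~\ref{th:pos} shows that the Gevrey exponent $3/2$ of
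\cite{BHT} cannot be increased at step three. At step two, it shows that
analyticity cannot be replaced by smoothness together with tangential Gevrey
regularity of any order $s>1$. The expected picture recalled in
\cite[Section 1]{BHT}, with a positive time at step two and an infinite time at
higher step, thus fails at steps two and three for general smooth densities.

Several of our tools are borrowed. Iterating Caccioppoli's inequality to obtain
low-rank approximations goes back to \cite{BH,BL}. The use of Gram determinants on
nested domains comes from the study of harmonic functions of polynomial growth
\cite{CM,Li}. For uniformly elliptic equations, an approximation rate of the type
given by Lemma~\ref{lem:rank} is proved in \cite{HMP}. Compression estimates were
used to bound the cost of approximate control from below in \cite{KRS}. For
Theorem~\ref{th:pos}, we use Agmon estimates \cite{Ag}, interpolating polynomials
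as in the moment method \cite{FR}, and the Lebeau--Robbiano iteration \cite{LR}.

\subsection{Structure of the paper}

Section~\ref{sec:sketch} states two local theorems and explains the ideas behind
them. Section~\ref{sec:spectral} contains the resolvent and eigenfunction
estimates. The local theorems are proved in Section~\ref{sec:local}, and the main
results are deduced in Section~\ref{sec:global}. Section~\ref{sec:comments} gives
examples and open questions.

\section{Sketch of proofs}\label{sec:sketch}

By duality \cite[Theorem 2.44]{Co}, null-controllability in time $T$ is equivalent
to the existence of $C$ such that
\begin{equation}\label{obs}
\|e^{T\Delta}u\|^2\le C\int_0^T\|e^{t\Delta}u\|_{L^2(\omega)}^2\,dt,
\qquad u\in L^2(\cM).
\end{equation}

We contradict \eqref{obs} by counting dimensions. Put $Q_t=[-t,t]^2$. For
$A\ge1$, an \emph{$A$-square} is a chart defined near
$Q_2\subset\Int\cM\setminus\overline\omega$, in which
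$(L^{-1}\partial_x,\,L^{-1}q(x,y)\partial_y)$ is a frame for some $L>0$,
$\mu=h\,dx\,dy$, and
\[
|q|+|\partial_xq|+|\partial_yq|\le A\ \text{ on }Q_2,\qquad
|q|\ge A^{-1}\ \text{ on }Q_2\cap\{|x|\ge1\},\qquad
\max_{Q_2}h\le A\min_{Q_2}h .
\]
Let $N(\lambda)$ be the largest dimension of a subspace of the form domain whose
elements vanish outside $Q_1$ and satisfy
$\int|\nabla u|^2d\mu\le\lambda\|u\|^2$.

\begin{theorem}[Control outside a square]\label{th:square}
There is $c(A)>0$ such that, for every $A$-square,
\[
T(\omega)\ge c(A)\limsup_{\lambda\to\infty}\frac{\sqrt{N(\lambda)}}{\lambda}.
\]
\end{theorem}

For an initial state supported in $Q_1$, about $n$ linear conditions make its
image by one resolvent smaller than $e^{-n}$ on $\omega$. About $n$ resolvents
determine the semigroup on $[T,2T]$ to a similar accuracy. So $O(n^2)$ conditions
make the observation exponentially small in $n$, and they can be met with energy
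at most $\lambda$ as soon as $N(\lambda)\gg n^2$. Under G one has
$N(\lambda)\gtrsim\lambda^{(\gamma+1)/2}$, which explains the threshold $\gamma=3$.

For Theorem~\ref{th:pos}, we use that a change of density amounts to adding a
potential. Let $\gamma\in\{1,2\}$ and $I=(-a,a)$. Let
$q,V_0\in C^\infty(\overline I)$ be real, with $q(x)/x^\gamma$ smooth and positive
on $\overline I$. Fix exponents
\begin{equation}\label{exponents}
\alpha=\frac2{\gamma+1},\qquad 0<\sigma<\beta<\alpha,\qquad \beta>\frac58 .
\end{equation}
Let $\phi(x)=\int_0^xq$ be the Agmon distance for $x\ge0$, and define
\begin{equation}\label{fg}
\begin{gathered}
f(x)=\one_{x>0}\exp\bigl(-\phi(x)^{-\beta/(1-\beta)}\bigr),\qquad
g(y)=\sum_{\zeta\in S}g_\zeta e^{i\zeta y},\\
g_\zeta=\zeta^{-2}e^{-|\zeta|^\sigma},\qquad
S=\bigl\{\pm\lfloor j^{4/3}\rfloor^2:\ j\ge1\bigr\}.
\end{gathered}
\end{equation}
The functions $f$ and $g$ are smooth and real. For $0<\eps\le1$, set
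\[
G=-\partial_x^2-q(x)^2\partial_y^2+V_0(x)+\eps f(x)g(y).
\]

\begin{theorem}[A coupling potential on the cylinder]\label{th:cyl}
There are $\theta\in(1/2,1)$ and $\lambda_0$ such that, for every
$\lambda\ge\lambda_0$, every $d\ge1$, and every complex $d\times d$ matrix
$\Lambda$ of operator norm at most $\lambda$,
\[
\|U\|_{L^2}\le e^{\lambda^\theta}\|(G-\Lambda)U\|_{L^2},
\qquad U\in C_c^\infty(I\times\T;\C^d).
\]
\end{theorem}

When $\eps=0$, the modes of high frequency $\xi$ in $y$ are trapped near $x=0$.
The potential scatters such a mode into the frequencies $\xi+S$. Some of these
are of order $\lambda^{1-2\tau}$, with $\tau>0$ small, and can be detected at a
subexponential cost. The set $S$ is dense enough to connect every trapped mode to
such a frequency. It is also sparse enough for the modes arriving at one
frequency to be separated by a polynomial in $\Lambda$ of low degree. The flatness
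of $f$ makes repeated scattering negligible. Finally, taking for $\Lambda$ a shift
matrix lets us apply the estimate to the time derivatives of a heat solution.

\section{Spectral analysis}\label{sec:spectral}

\subsection{Approximate rank of the resolvent}

In this subsection an $A$-square is fixed, functions are real-valued, and
constants depend only on $A$.

\begin{lemma}\label{lem:rank}
There is $C_0$ such that, for every $z\ge L^{-2}$ and every integer $n\ge1$, the
inequality
\[
\|z(z-\Delta)^{-1}u\|_{L^2(\omega)}\le e^{-n}\|u\|
\]
holds on a subspace of $L^2(Q_1)$ of codimension at most $C_0n$.
\end{lemma}

\begin{proof}
Let $\mathcal H$ be the space of functions $u=z(z-\Delta)^{-1}\one_\omega v$, with
$v\in L^2(\cM)$. They solve $(z-\Delta)u=0$ near $Q_2$, and are smooth there by
H\"ormander's theorem \cite{Ho}. Put $E_t(u)=\int_{Q_t}(|\nabla u|^2+zu^2)\,d\mu$.

\emph{One layer.} Let $t=1+i/n$ with $0\le i<n$, and $t'=t+1/n$. Let $\chi$ be
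equal to $1$ on $Q_t$, to $0$ outside $Q_{t'}$, and affine in $\max(|x|,|y|)$ in
between. Since $\partial_x\chi$ is supported in $\{|x|\ge1\}$, we have
$|\nabla\chi|\le An|q|/L$. Testing the equation against $\chi^2u$ gives
\begin{equation}\label{cacc}
E_t(u)\le4\int|\nabla\chi|^2u^2\,d\mu
\le\frac{4A^2n^2}{L^2}\int_{Q_{t'}\setminus Q_t}q^2u^2\,d\mu .
\end{equation}
Let $j\ge1$ be an integer. Tile $Q_{t'}\setminus Q_t$ by at most $16j^2n$ squares of
side $\ell=1/(jn)$, and suppose that $u$ has zero Lebesgue mean on each tile. On a
tile where $\min|q|\ge\ell$, we have $\max|q|\le(1+2A)\min|q|$. Poincar\'e's
inequality and the bound $|q|\le A$ then give
\[
\int q^2u^2\,d\mu\le C\ell^2\int(u_x^2+q^2u_y^2)\,d\mu
=C\ell^2L^2\int|\nabla u|^2d\mu .
\]
On any other tile $|q|\le(1+2A)\ell$, so that
$\int q^2u^2d\mu\le C\ell^2L^2\int zu^2d\mu$. Hence \eqref{cacc} yields
$E_t(u)\le Cj^{-2}E_{t'}(u)$. Fix $j=j(A)$ with $Cj^{-2}\le e^{-4}$, and set
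$C_0=32j^2$ and $D=C_0n$. Then $E_t\le e^{-4}E_{t'}$ on a subspace of $\mathcal H$
of codimension at most $D/2$.

\emph{All layers.} Consider a $D$-dimensional subspace of $\mathcal H$ on which
$E_1$ is positive definite. On it, the eigenvalues of $E_t$ relative to $E_{t'}$
are at most $1$, and by min-max at least $D/2$ of them are at most $e^{-4}$. In a
fixed basis we thus have $\det E_t\le e^{-2D}\det E_{t'}$. Multiplying over the $n$
layers gives $\det E_1\le e^{-2Dn}\det E_2$. So the subspace contains some $u\ne0$
with
\begin{equation}\label{small}
E_1(u)\le e^{-2n}E_2(u).
\end{equation}

\emph{Conclusion.} Let $\mathcal T=\one_{Q_1}z(z-\Delta)^{-1}\one_\omega$. For $u$
and $v$ related as above, $E_1(u)\ge z\|\mathcal Tv\|^2$ and
$E_2(u)\le z\langle\one_\omega v,u\rangle\le z\|v\|^2$. By \eqref{small}, the
inequality $\|\mathcal Tv\|>e^{-n}\|v\|$ cannot hold for all $v\neq0$ in a space of
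dimension $D$. The spectral projector $\mathsf P$ of $\mathcal T^*\mathcal T$ on
$(e^{-2n},\infty)$ therefore has rank less than $D$. As
$\|\mathcal T(1-\mathsf P)\|\le e^{-n}$, the kernel of $\mathsf P\mathcal T^*$ in
$L^2(Q_1)$ has the required properties.
\end{proof}

\subsection{Eigenvalues of the Fourier components}

The rest of this section prepares the proof of Theorem~\ref{th:cyl}. The
parameter $\lambda$ is assumed to be large. Constants, and terms written
$o(\cdot)$ as $\lambda\to\infty$, are uniform in $d$, $\Lambda$, $U$ and all mode
indices. For a small $\tau\in(0,1/200]$, set
\[
m=\lambda^{1-2\tau},\qquad M=\lambda^{1-\tau},\qquad
K=\frac{m^\beta}{(\log\lambda)^2},\qquad \theta=1-\frac\tau2 .
\]
Define $0<x_0<x_1$ by $\phi(x_1)=2\phi(x_0)=\phi_1:=\lambda^{-(1-\beta)/\beta}$, so
that $f(x_1)=e^{-\lambda}$. Put $J=[x_1,a]$ and $\phi_+=(\phi-\phi_1)\one_J$.

For $x>0$ we have $q\ge c\phi^{2/3}$ and $x\ge c\phi^{1/2}$, because
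$\gamma\in\{1,2\}$. Moreover $(1-\beta)/\beta<3/5$. Using \eqref{exponents}, we can
thus fix $\tau$ so small that
\begin{gather}
m^2q^2\ge\lambda^{11/10},\qquad \frac{m^3q^4}{\phi}\ge\lambda^{2+\tau},\qquad
\Bigl|\frac{q'}q\Bigr|^2+\Bigl|\frac{q''}q\Bigr|\le\lambda^{3/4}
\qquad\text{on }[x_0,a],\label{P1}\\
\lambda^{\beta/\alpha}=o(M),\qquad
m^\sigma+\lambda^{3/2}M^{-1}
+\bigl(\lambda^{3/4}M^{-1/8}+mM^{\beta-1}\bigr)\log\lambda=o(K).\label{P2}
\end{gather}
Comparing $\phi$ with $m^{\beta-1}$ shows that
$\phi^{-\beta/(1-\beta)}+m\phi\ge m^\beta$. Since $m\phi_1=o(m^\beta)$, it follows
that
\begin{equation}\label{gain}
fe^{-m\phi_+}\le e^{-m^\beta/2}\qquad\text{on }J .
\end{equation}
We use Gronwall's lemma in the following form. If $|u''|\le\varkappa^2|u|+|F|$ on
an interval, with $\varkappa\ge1$, then for any two of its points $x,x'$,
\begin{equation}\label{gron}
\varkappa|u(x)|+|u'(x)|\le
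e^{\varkappa|x-x'|}\bigl(\varkappa|u(x')|+|u'(x')|+\|F\|_{L^1}\bigr).
\end{equation}

Let $H_\xi=-\partial_x^2+\xi^2q^2+V_0$ on $I$, with Dirichlet conditions. Its
eigenvalues $\lambda_{1,\xi}<\lambda_{2,\xi}<\cdots$ are simple, with real
normalized eigenfunctions $v_{k,\xi}$. The trapped modes are indexed by
\[
\cR=\{\iota=(k,\xi):\ \xi\in\Z,\ |\xi|\ge M,\ \lambda_{k,\xi}\le2\lambda\}.
\]
Let $\Pi_\xi$ be the orthogonal projector onto the span of the $v_{k,\xi}$ with
$(k,\xi)\in\cR$, and put $n(\xi)=\lambda^{3/4}|\xi|^{-1/2}$.

\begin{lemma}\label{lem:eig}
Let $(k,\xi)\in\cR$.
\begin{enumerate}
\item[(i)] We have $\lambda_{k,\xi}>0$, $|\xi|\le\Xi:=C\lambda^{1/\alpha}$ and
$k\le Cn(\xi)$. In particular, $n(\xi)\ge c$ and $\#\cR\le\lambda^2$.
\item[(ii)] If $(k,\xi')\in\cR$ and $|\xi'|\ne|\xi|$, then
$|\lambda_{k,\xi}-\lambda_{k,\xi'}|\ge2\lambda^{-2}$.
\item[(iii)] If $(k',\xi)\in\cR$ and $k'\ne k$, then
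$|\lambda_{k,\xi}-\lambda_{k',\xi}|\ge e^{-Cn(\xi)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $v\in H_0^1(I)$ with $\|v\|=1$. Since $\|v\|_\infty^2\le2\|v'\|$, half of the
mass of $v$ lies in $\{|x|\ge1/(8\|v'\|)\}$. Hence
\begin{equation}\label{uncert}
\|qv\|^2\ge c\|v'\|^{-2\gamma}.
\end{equation}
This gives $\lambda_{1,\xi}\ge c|\xi|^\alpha-C$, and the first two claims follow.

If $v$ is a unit vector in the range of $\Pi_\xi$, then
$\|v'\|^2+\xi^2\|qv\|^2\le3\lambda$. Therefore
\begin{equation}\label{mass}
\|v\|_\infty^2\le C\sqrt\lambda,\qquad \int_{I_\xi}|v|^2\ge\frac12,\qquad
\text{where } I_\xi=\bigl\{|x|\le C(\lambda/\xi^2)^{1/(2\gamma)}\bigr\}.
\end{equation}
On $I_\xi$ we have $\xi^2q^2\le C\lambda$, so $I_\xi\subset(-x_0,x_0)$ by
\eqref{P1}. Also $\sqrt\lambda\,|I_\xi|\le Cn(\xi)$. The first bound in
\eqref{mass}, being valid for every unit vector in the range, implies
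$\sum_{j:(j,\xi)\in\cR}v_{j,\xi}^2\le C\sqrt\lambda$. Integrating over $I_\xi$, we
find $\operatorname{rank}\Pi_\xi\le Cn(\xi)$.

(ii) For real $t$ between $|\xi|$ and $|\xi'|$, monotonicity gives
$\lambda_{k,t}\le2\lambda$. By the Hellmann--Feynman formula and \eqref{uncert},
$\partial_t\lambda_{k,t}=2t\|qv_{k,t}\|^2\ge cM\lambda^{-2}\ge2\lambda^{-2}$.

(iii) Let $\delta$ be the gap, and assume $\delta\le1$. The Wronskian of the two
eigenfunctions vanishes at $-a$, and its derivative is
$\pm\delta v_{k,\xi}v_{k',\xi}$. Its modulus at $0$ is thus at most $\delta$. So some
unit linear combination $v$ of them satisfies $|v(0)|^2+|v'(0)|^2\le\delta$.
Moreover $\|(H_\xi-\lambda_{k,\xi})v\|\le\delta$. By \eqref{gron} with
$\varkappa=C\sqrt\lambda$, we get $|v|\le C\sqrt\delta\,e^{Cn(\xi)}$ on $I_\xi$. The
claim follows from \eqref{mass} and $n(\xi)\ge c$.
\end{proof}

The next lemma is where the arithmetic of $S$ is used.

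\begin{lemma}\label{lem:poly}
Let $\iota_0=(k_0,\xi_0)\in\cR$. There are an integer $\eta\in[m,2m]$ with
$\eta-\xi_0\in S$, and a polynomial $P$, such that
\[
P(\lambda_{\iota_0})=1,\qquad \max_{|z|\le3\lambda}|P(z)|\le e^{o(K)},
\]
and $P(\lambda_\iota)=0$ for all $\iota$ in
$\mathcal J=\{(k,\xi)\in\cR\setminus\{\iota_0\}:\ |\xi|\ge|\xi_0|/2,\ \eta-\xi\in S\}$.
\end{lemma}

\begin{proof}
The numbers $\zeta_j=\lfloor j^{4/3}\rfloor^2$ satisfy $\zeta_j\asymp j^{8/3}$ and
$0<\zeta_{j+1}-\zeta_j\le C\zeta_j^{5/8}$. Since $|\xi_0|\le C\lambda^{3/2}$,
\[
m|\xi_0|^{-5/8}=n(\xi_0)\lambda^{1/4-2\tau}|\xi_0|^{-1/8}
\ge c\,n(\xi_0)\lambda^{1/16-2\tau}.
\]
As $m=o(|\xi_0|)$, at least $n(\xi_0)\lambda^{1/20}$ integers $\eta\in[m,2m]$ satisfy
$\eta-\xi_0\in S$.

Call $\xi$ \emph{resonant} if $\xi\ne\xi_0$, $|\xi|\ge|\xi_0|/2$, and
$|\lambda_{k,\xi}-\lambda_{\iota_0}|<\lambda^{-2}$ for some $(k,\xi)\in\cR$. By
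Lemma~\ref{lem:eig}(ii), each $k$ accounts for at most two resonant values. By (i),
there are at most $Cn(\xi_0)$ of them in all. If both $\eta-\xi_0$ and $\eta-\xi$
belong to $S$, their difference is a representation of the nonzero integer
$\xi-\xi_0$ in the form $\pm i^2\pm j^2$, and this representation determines
$\eta$. The number of such representations is at most a constant times the number
of divisors of $\xi-\xi_0$, which is $O(\lambda^{1/100})$
\cite[Chapters XVI and XVIII]{HW}. So the resonant values exclude at most
$Cn(\xi_0)\lambda^{1/100}$ candidates. We can therefore choose $\eta$ such that
$\eta-\xi\notin S$ for every resonant $\xi$. Set
\[
P(z)=\prod_{\iota\in\mathcal J}\frac{z-\lambda_\iota}{\lambda_{\iota_0}-\lambda_\iota}.
\]
For $|z|\le3\lambda$, each factor with $\xi\ne\xi_0$ has modulus at most
$5\lambda^3$, and the number of these factors is at most
\[
C\sum_{\zeta\in S,\ |\zeta|\ge M/2}n(\zeta)\le C\lambda^{3/4}M^{-1/8}.
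\]
There are at most $Cn(M)$ factors with $\xi=\xi_0$. Each has modulus at most
$5\lambda e^{Cn(M)}$, by Lemma~\ref{lem:eig}(iii). As $n(M)^2=\lambda^{3/2}M^{-1}$,
the bound on $P$ follows from \eqref{P2}.
\end{proof}

\subsection{Weighted estimates and decay of the eigenfunctions}

Define $\Phi$ by $\Phi(\phi_1)=0$ and $\Phi'(t)=m\bigl(5+\log(2t/\phi_1)\bigr)$, and set
\[
\rho_0(x)=\frac{q(x_1)}{q(x)}\,e^{\Phi(\phi(x))}\ \text{ on }[x_0,a],\qquad
\rho=1\ \text{ on }[-a,x_1],\qquad \rho=\rho_0\ \text{ on }J.
\]
By \eqref{P1}, we have $4mq\le\rho_0'/\rho_0\le Cmq\log\lambda\le Mq/4$. Hence
$\rho_0\le1$ on $[x_0,x_1]$, and
\begin{equation}\label{rho}
e^{4m\phi_+}\le\rho\le e^{Cm\phi_+\log\lambda}\le e^{M\phi_+/4}.
\end{equation}

\begin{lemma}[Carleman estimate]\label{lem:carl}
For every $\xi\in\Z$ and $u\in C_c^\infty((x_0,a);\C^d)$,
\[
\lambda\|\rho_0u\|\le\|\rho_0(H_\xi-\Lambda)u\|.
\]
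\end{lemma}

\begin{proof}
Let $\widetilde H=-\partial_x^2+\xi^2q^2+q^{1/2}(q^{-1/2})''$. In the variable
$t=\phi(x)$, write $u=q^{-1/2}e^{-\Phi}w$. A direct computation gives
\[
\widetilde Hu=-q^{3/2}e^{-\Phi}(\partial_t-\Phi'-|\xi|)(\partial_t-\Phi'+|\xi|)w .
\]
For a real function $b$ and a compactly supported $w$, we have
$\int|(\partial_t-b)w|^2dt\ge\int(b^2+b')|w|^2dt$. Apply this to each factor, using
$\Phi'\ge m$ and $\Phi''=m/t$. We obtain
\[
\int q^{-3}e^{2\Phi}|\widetilde Hu|^2\,dt\ge m^3\int t^{-1}|w|^2\,dt .
\]
Since $dt=q\,dx$, this reads
\[
\|\rho_0\widetilde Hu\|^2\ge\int\frac{m^3q^4}{\phi}|\rho_0u|^2dx
\ge\lambda^{2+\tau}\|\rho_0u\|^2 .
\]
By \eqref{P1}, $\widetilde H-(H_\xi-\Lambda)$ is multiplication by a matrix of norm
at most $2\lambda$, which is absorbed for large $\lambda$.
\end{proof}

\begin{lemma}[Agmon estimate]\label{lem:agmon}
Let $|\xi|\ge M$. Let $\varrho$ be a Lipschitz function with $\varrho=1$ on
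$[-a,x_1]$ and $0\le\varrho'/\varrho\le|\xi|q/2$ on $J$. Then, for
$u\in H^2\cap H_0^1(I;\C^d)$,
\[
\|\varrho\Pi_\xi u\|\le3\|u\|,\qquad
\|\varrho(1-\Pi_\xi)u\|\le C\lambda^{-1}\|\varrho(H_\xi-\Lambda)u\|.
\]
\end{lemma}

\begin{proof}
Integration by parts and \eqref{P1} give
\[
\re\langle H_\xi u,\varrho^2u\rangle
\ge\int\bigl(\xi^2q^2+V_0-(\varrho'/\varrho)^2\bigr)|\varrho u|^2
\ge\lambda^{11/10}\bigl(\tfrac12\|\varrho u\|^2-\|u\|^2\bigr).
\]
As $\varrho\ge1$, it follows that
\begin{equation}\label{ag}
\|\varrho u\|\le2\lambda^{-11/10}\|\varrho H_\xi u\|+2\|u\|.
\end{equation}
Applied on the range of $\Pi_\xi$, this yields
$\|\varrho\Pi_\xi\|\le4\lambda^{-1/10}\|\varrho\Pi_\xi\|+2$ in operator norm, which is
the first claim. Now put $w=(1-\Pi_\xi)u$ and $F=(H_\xi-\Lambda)u$. Then
$H_\xi w=\Lambda w+(1-\Pi_\xi)F$ and $\|H_\xi w\|\ge2\lambda\|w\|$. Hence
$\|w\|\le\lambda^{-1}\|F\|$ and
$\|\varrho H_\xi w\|\le\lambda\|\varrho w\|+4\|\varrho F\|$. The second claim follows
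from \eqref{ag} applied to $w$.
\end{proof}

Let $\iota=(k,\xi)\in\cR$. On $J$ we have $\xi^2q^2+V_0>\lambda_\iota$, and
$v_\iota(a)=0$. We may thus choose the sign of $v_\iota$ so that it is positive,
decreasing and convex on $[x_1,a)$. Set $c_\iota=\int_Jfv_\iota\,dx>0$.

\begin{lemma}\label{lem:c}
We have $e^{-M}\le c_\iota\le Ce^{-m^\beta/2}$ and
$\|\rho fv_\iota\|_{L^2(J)}\le e^{o(K)}c_\iota$.
\end{lemma}

\begin{proof}
The upper bound on $c_\iota$ follows from \eqref{gain}, \eqref{rho} and
$\|\rho v_\iota\|\le3$.

Define $x_*>0$ by $\phi(x_*)=|\xi|^{\beta-1}$, so that $f(x_*)=e^{-|\xi|^\beta}$.
By \eqref{P2}, $|\xi|^\beta=o(M)$. Hence $x_1<x_*<a/2$ for large $\lambda$. By
\eqref{mass}, $|v_\iota|\ge1$ at some point of $[-x_*,x_*]$. Apply \eqref{gron} on
$[-x_*,2x_*]$ with $\varkappa=C|\xi|q(x_*)$. Since $\varkappa x_*\le C|\xi|^\beta$, we
get
\[
v_\iota(2x_*)+|v_\iota'(2x_*)|\ge e^{-C|\xi|^\beta}.
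\]
By convexity, $\int_{x_*}^{2x_*}v_\iota\ge\frac12x_*^2e^{-C|\xi|^\beta}$. As $f$ is
nondecreasing and $x_*^2\ge1/\lambda$, there is a constant $C_1$ such that
\begin{equation}\label{clow}
c_\iota\ge e^{-C_1|\xi|^\beta}\ge e^{-M}.
\end{equation}

On $J$ we have $f'\le\lambda^2f$ and $v_\iota'\le0$. Therefore
\[
\sup_Jfv_\iota\le e^{-\lambda}\|v_\iota\|_\infty+\lambda^2c_\iota\le2\lambda^2c_\iota .
\]
Where $\phi_+\le4C_1|\xi|^{\beta-1}$, we have $\rho\le e^{o(K)}$ by \eqref{rho} and
\eqref{P2}. This proves the last claim on that part of $J$. On the rest of $J$,
\eqref{rho} and \eqref{clow} give
$\rho f\le e^{|\xi|\phi_+/4}\le c_\iota e^{|\xi|\phi_+/2}$. We conclude with
Lemma~\ref{lem:agmon}, applied with $\varrho=e^{|\xi|\phi_+/2}$.
\end{proof}

\section{The Grushin equation on tensorized domains}\label{sec:local}

\subsection{Proof of Theorem \ref{th:square}: control outside a square}

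\begin{proof}
Assume \eqref{obs} for some $T>0$. Let $\Gamma$ be the contour
$\{1+re^{\pm3i\pi/4}:r\ge0\}$, oriented upwards, and let
$\Gamma_0=\Gamma\cap\{\re\zeta\ge-1\}$. Put $\Sigma=\{|\arg\zeta|<7\pi/8\}$. Let
$\kappa>0$ be the minimum on $\Gamma_0$ of the harmonic measure of $[10,11]$ in
$\Sigma\setminus[10,11]$. This is an absolute constant.

Let $n$ be large, let $\nu=\kappa n/3$, and suppose that $N(\lambda)>6C_0n^2$. Put
$\zeta_j=10+j/n$ for $0\le j\le n$. Apply Lemma~\ref{lem:rank}, with $3n$ in place
of $n$, at each point $z_j=\nu\zeta_j/T$. This imposes at most $6C_0n^2$ linear
conditions. So there is a real $u$, supported in $Q_1$, such that
\[
\|u\|=1,\qquad \int|\nabla u|^2d\mu\le\lambda,\qquad
\|z_j(z_j-\Delta)^{-1}u\|_{L^2(\omega)}\le e^{-3n}\quad(0\le j\le n).
\]

Fix a real unit vector $v\in L^2(\omega)$, and set
$\Theta(\zeta)=\langle z(z-\Delta)^{-1}u,v\rangle$ with $z=\nu\zeta/T$. This function
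is holomorphic and bounded by $3$ on $\Sigma$. It is bounded by $1$ on
$\{\re\zeta>0\}$, and real on the positive axis. On $[10,11]$, the Lagrange basis
polynomials of the nodes $\zeta_j$ are bounded by $\binom nj$, and Cauchy's
inequality gives $|\Theta^{(n+1)}|\le(n+1)!\,10^{-n-1}$. The interpolation formula
with remainder thus yields
\[
|\Theta|\le2^ne^{-3n}+10^{-n-1}\le e^{-n}\qquad\text{on }[10,11].
\]
By the two-constants theorem, $|\Theta|\le3e^{-\kappa n}=3e^{-3\nu}$ on $\Gamma_0$.
For $T\le t\le2T$, we deduce
\[
|\langle e^{t\Delta}u,v\rangle|
=\Bigl|\frac1{2\pi i}\int_\Gamma e^{\nu\zeta t/T}\Theta(\zeta)\frac{d\zeta}\zeta\Bigr|
\le Ce^{2\nu}e^{-3\nu}+C\int_{\Gamma\setminus\Gamma_0}e^{\nu\re\zeta}|d\zeta|
\le Ce^{-\nu}.
\]
Hence $\|e^{t\Delta}u\|_{L^2(\omega)}\le Ce^{-\nu}$ on $[T,2T]$.

Jensen's inequality for the spectral measure of $u$ gives
$\|e^{2T\Delta}u\|\ge e^{-2T\lambda}$. Applying \eqref{obs} to $e^{T\Delta}u$, we find
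$2T\lambda\ge\kappa n/3-C$, with $C$ independent of $n$ and $\lambda$. Take
$n\sim\sqrt{N(\lambda)/(6C_0)}$ and let $\lambda\to\infty$. This proves the theorem
with $c(A)=\kappa/(6\sqrt{6C_0})$.
\end{proof}

\subsection{Proof of Theorem \ref{th:cyl}: a coupling potential on the cylinder}

\begin{proof}
Write $U=\sum_\xi U_\xi(x)e^{i\xi y}$, with the normalization
$\|U\|^2=\sum\|U_\xi\|^2$. Suppose that
\[
\|U\|=1,\qquad \|(G-\Lambda)U\|\le\delta:=e^{-\lambda^\theta}.
\]
We show that this is impossible for large $\lambda$. Since $f\le e^{-\lambda}$
outside $J$, we have
\begin{equation}\label{modes}
(H_\xi-\Lambda)U_\xi=F_\xi+R_\xi,\qquad F=-\eps\one_JfgU,\qquad \|R\|\le2\delta .
\end{equation}
Set $w_\xi=\exp(-\min(|\xi|,\Xi)^\sigma)$ and
$\|U\|_w^2=\sum w_\xi^2\|U_\xi\|^2$. By \eqref{P2}, $e^{-M}\le w_\xi\le1$. Moreover
$w_{\xi+\zeta}\le e^{|\zeta|^\sigma}w_\xi$, so multiplication by $g$ has norm at most
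$\sum_{\zeta\in S}\zeta^{-2}\le4$ for $\|\cdot\|_w$. Decompose
\[
U=\sum_{\iota=(k,\xi)\in\cR}u_\iota\,v_\iota(x)e^{i\xi y}+W,\qquad
u_\iota=\int_IU_\xi v_\iota\,dx\in\C^d .
\]
Thus $W_\xi=U_\xi$ for $|\xi|<M$, and $W_\xi=(1-\Pi_\xi)U_\xi$ for $|\xi|\ge M$. Put
\[
b_\iota=w_\xi c_\iota u_\iota,\qquad B=\max_{\iota\in\cR}|b_\iota|,
\]
with $B=0$ if $\cR$ is empty.

\medskip\noindent\emph{Step 1: the trapped modes control the remainder.}
Let $|\xi|<M$. The function $U_\xi$ vanishes near $-a$, and $F_\xi=0$ on
$[-a,x_1)$. By \eqref{gron}, $|U_\xi|+|U_\xi'|\le e^{CM}\|R_\xi\|$ on $[-a,x_1]$. Take a
cutoff $\chi$ that vanishes near $[-a,x_0]$, equals $1$ on $J$, and satisfies
$|\chi'|+|\chi''|\le\lambda^C$. Lemma~\ref{lem:carl}, applied to $\chi U_\xi$, gives
\[
\|\rho\one_JW_\xi\|\le C\lambda^{-1}\|\rho F_\xi\|+e^{CM}\|R_\xi\|.
\]
The same inequality holds for $|\xi|\ge M$, by Lemma~\ref{lem:agmon} with
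$\varrho=\rho$. On the other hand, the definition of $F$, Lemma~\ref{lem:c} and the
bound $\#\cR\le\lambda^2$ give
\[
\|\rho F\|_w\le e^{o(K)}B+4\|\rho\one_JW\|_w .
\]
Summing over $\xi$ and absorbing the term with the factor $\lambda^{-1}$, we obtain
\begin{equation}\label{first}
\|\rho F\|_w+\|\rho\one_JW\|_w\le e^{o(K)}B+e^{CM}\delta .
\end{equation}

For every $\xi$, we also have $\|W_\xi\|\le e^{CM}\|F_\xi+R_\xi\|$. This follows from
\eqref{gron} on $I$ if $|\xi|<M$, and from Lemma~\ref{lem:agmon} with $\varrho=1$
otherwise. Since $|u_\iota|\le e^{2M}B$, we deduce from \eqref{first} that
$1=\|U\|\le e^{CM}(B+\delta)$. Now $M=o(\lambda^\theta)$, so
\begin{equation}\label{second}
B>0,\qquad \delta\le e^{-\lambda^\theta/2}B,\qquad
\|\rho F\|_w+\|\rho\one_JW\|_w\le e^{o(K)}B .
\end{equation}

\medskip\noindent\emph{Step 2: the vectors $b_\iota$ are approximate eigenvectors of $\Lambda$.}
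Integrating \eqref{modes} against $v_\iota$, and using \eqref{second} and
Lemma~\ref{lem:c}, we get
\[
|(\Lambda-\lambda_\iota)b_\iota|\le c_\iota(\|F\|_w+2\delta)\le e^{-m^\beta/2+o(K)}B .
\]
For an entire function $\Theta$, write
$\|\Theta\|_*=\max_{|z|\le3\lambda}|\Theta(z)|$. The Taylor series of $\Theta$ shows
that $\|\Theta(\Lambda)\|\le\frac32\|\Theta\|_*$. Applying this bound to the function
$(\Theta(z)-\Theta(\lambda_\iota))/(z-\lambda_\iota)$, we find
\begin{equation}\label{replace}
|\Theta(\Lambda)b_\iota-\Theta(\lambda_\iota)b_\iota|
\le\|\Theta\|_*\,e^{-m^\beta/2+o(K)}B .
\end{equation}

\medskip\noindent\emph{Step 3: a linear relation for each low frequency.}
Let $\eta\in[m,2m]$ be an integer. Let $\psi(x,z)$ be the solution on $I$ of
\[
\psi''=(\eta^2q^2+V_0-z)\psi,\qquad \psi(x_1,z)=1,\qquad \psi'(x_1,z)=0 .
\]
It is entire in $z$, and $\|\psi(x,\cdot)\|_*\le e^{CM}$ on $I$ by \eqref{gron}. For
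$x\in J$ and $|z|\le3\lambda$, \eqref{P1} gives
\[
|\eta^2q^2+V_0-z|\le5m^2q^2,\qquad (e^{3m\phi_+})''\ge5m^2q^2e^{3m\phi_+}.
\]
Comparison in the associated Volterra equation, followed by \eqref{rho}, yields
\begin{equation}\label{psi}
\|\psi(x,\cdot)\|_*\le e^{3m\phi_+}\le\rho\,e^{-m\phi_+}\qquad\text{on }J .
\end{equation}
If $z\le2\lambda$ is real, the coefficient of the equation is positive on $J$, so
that $\psi\ge1$ there.

Since $U_\eta$ has compact support in $I$, two integrations by parts give
\[
\int_I\psi(x,\Lambda)(F_\eta+R_\eta)\,dx
=\int_I\psi(x,\Lambda)(H_\eta-\Lambda)U_\eta\,dx=0 .
\]
We insert the decomposition of $U$ into $F$. The term involving $R_\eta$ is at
most $e^{CM}\delta$. By \eqref{gain} and \eqref{psi}, the term involving $W$ is at
most $Ce^{-m^\beta/2}w_\eta^{-1}\|\rho\one_JW\|_w$, and $w_\eta^{-1}\le e^{o(K)}$ by
\eqref{P2}. Dividing by the fixed number $\eps$ and using \eqref{second}, we obtain
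\begin{equation}\label{relation}
\Bigl|\sum_{\substack{\iota=(k,\xi)\in\cR\\ \eta-\xi\in S}}\Theta_\iota(\Lambda)b_\iota\Bigr|
\le e^{-m^\beta/2+o(K)}B,\qquad
\Theta_\iota(z)=\frac{g_{\eta-\xi}}{w_\xi c_\iota}\int_J\psi(x,z)fv_\iota\,dx .
\end{equation}
For the indices in this sum,
$|\log(g_{\eta-\xi}/w_\xi)|\le\eta^\sigma+C\log\lambda=o(K)$. Hence \eqref{psi},
Lemma~\ref{lem:c} and the inequality $\psi(\cdot,\lambda_\iota)\ge1$ on $J$ give
\begin{equation}\label{Theta}
\|\Theta_\iota\|_*\le e^{o(K)},\qquad \Theta_\iota(\lambda_\iota)\ge e^{-o(K)} .
\end{equation}

\medskip\noindent\emph{Step 4: isolating one mode.}
Choose $\iota_0=(k_0,\xi_0)\in\cR$ to maximize $|\xi|^{-K}|b_{k,\xi}|$. Since
$\Xi/M\le\lambda$, we have
\begin{equation}\label{max}
0<B\le\lambda^K|b_{\iota_0}|,\qquad
|b_{k,\xi}|\le2^{-K}|b_{\iota_0}|\quad\text{if }|\xi|<|\xi_0|/2 .
\end{equation}
Take $\eta$ and $P$ from Lemma~\ref{lem:poly}. Multiply the sum in
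\eqref{relation} by $P(\Lambda)$, and apply \eqref{replace} to each function
$P\Theta_\iota$. This gives
\[
\Bigl|\sum_{\eta-\xi\in S}P(\lambda_\iota)\Theta_\iota(\lambda_\iota)b_\iota\Bigr|
\le e^{-m^\beta/2+o(K)}B .
\]
In this sum, every term with $\iota\ne\iota_0$ and $|\xi|\ge|\xi_0|/2$ is zero. Using
\eqref{Theta} and \eqref{max}, and dividing by $|b_{\iota_0}|$, we arrive at
\[
1\le e^{o(K)}\bigl(2^{-K}+\lambda^Ke^{-m^\beta/2}\bigr).
\]
The right-hand side tends to $0$, because $K\to\infty$ and
$K\log\lambda=o(m^\beta)$. This is the desired contradiction.
\end{proof}

\section{Reduction to the local problems and proofs of the main theorems}
\label{sec:global}

\subsection{Proofs of Theorems \ref{th:step} and \ref{th:dim}}

\begin{proof}[Proof of Theorem \ref{th:step}]
After a dilation of $y$, we may assume that $\varphi(0,0)=0$. Replace $(x,y)$ by
$(Lx,L^{\gamma+1}y)$. The frame becomes $(L^{-1}\partial_x,L^{-1}q_L\partial_y)$, with
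$q_L=x^\gamma e^{\varphi(Lx,L^{\gamma+1}y)}$. As $L\to0$, $q_L$ tends to $x^\gamma$ in
$C^1(Q_2)$, and $\max_{Q_2}h/\min_{Q_2}h$ tends to $1$.

Let $L_0$ be small and $L\le L_0$. Each point $(x,y)\in Q_2$ is joined to $p$ by the
broken line through $(1,0)$ and $(1,y)$, whose length is at most $8L$. So
$L=\min\{L_0,\dsr(p,\omega)\}/9$ gives an $A$-square, with $A$ depending only on
$\gamma$.

Fix a nonzero $\chi\in C_c^\infty((-1,1)^2)$. For $r<1$, there are
$\lfloor r^{-\gamma-1}\rfloor$ functions of the form
$\chi(x/r,(y-y_i)/r^{\gamma+1})$ with disjoint supports in $Q_1$. Their Rayleigh
quotients are at most $C(Lr)^{-2}$. Hence, for large $\lambda$,
\[
N(\lambda)\ge c(\gamma)\,(L^2\lambda)^{(\gamma+1)/2}.
\]
Theorem~\ref{th:square} now gives $T(\omega)=\infty$ if $\gamma\ge4$, and
$T(\omega)\ge cL^2$ if $\gamma=3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:dim}]
We first check that each point of $\cK$ is the center of an $A$-square for some
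$A$. Take coordinates as in \eqref{normal}, centered at this point. The
$\partial_y$-component of every iterated bracket lies in the ideal generated by the
functions $\partial_x^jq$, $j\ge0$. So $q(\cdot,0)$ is not flat at $0$, and
$q(x,0)\ne0$ for $0<|x|\le2L$ if $L$ is small. For small $L'>0$, the function $q$ has
no zero on $\{L\le|x|\le2L,\ |y|\le2L'\}$. It suffices to replace $(x,y)$ by
$(Lx,L'y)$.

Cover $\cK$ by the sets $Q_{1/2}$ of finitely many such squares. Since $\pack$ is
subadditive, we may assume that $\cK\subset Q_{1/2}$ for one of them. Let
$p_i\in\cK$ be points at mutual distances at least $r$. For small $r$, the functions
$(r/3-\dsr(\cdot,p_i))_+$ have disjoint supports in the interior of $Q_1$. They are
$1$-Lipschitz for $\dsr$, so they lie in the form domain and have horizontal
gradient at most $1$ \cite{GN}. Small sub-Riemannian balls centered in a compact
set satisfy $\mu(B(p,2r))\le C\mu(B(p,r))$ \cite{NSW}. The Rayleigh quotients of
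these functions are therefore at most $Cr^{-2}$, and
\[
N(Cr^{-2})\ge\pack(\cK,r).
\]
Theorem~\ref{th:square} gives $T(\omega)\ge c\,\mathfrak p(\cK)^{1/2}$, which proves
the first two claims.

Finally, a compact set with $\mathfrak p(\cK)<\infty$ has Hausdorff dimension at
most $4$. The last claim follows, since $\Int\cM\setminus\overline\omega$ is a
countable union of compact sets.
\end{proof}

\subsection{Construction of the densities}

Assume S with $\gamma\in\{1,2\}$. Put $\sigma=1/s<\alpha$, and choose $\beta$ as in
\eqref{exponents}. Define $f$ on $(-a_0,a_0)$ and $g$ on $\T$ by \eqref{fg}. Take
$a<a_0/3$ such that $[-3a,3a]\times\T\subset\mathcal U$. On $(-3a,3a)\times\T$, we
solve
\begin{equation}\label{Psi}
\Delta_\mu\Psi=\eps fg\,(1+\Psi),\qquad \Psi|_{x=\pm3a}=0,
\end{equation}
where $\Delta_\mu=h^{-1}\partial_xh\partial_x+q^2\partial_y^2$.

For $0<t\le1$, let $\mathcal G_t$ be the Hilbert space with squared norm
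$\sum_\xi e^{2t|\xi|^\sigma}\|\Psi_\xi\|_{L^2(-3a,3a)}^2$. Multiplication by $fg$ is
bounded on $\mathcal G_t$, and $fg\in\mathcal G_1$. The Dirichlet inverse of
$\Delta_\mu$ acts on each Fourier mode separately, with a uniform bound given by
Poincar\'e's inequality in $x$. For small $\eps$, a Neumann series thus gives a real
solution $\Psi$ of \eqref{Psi} with norm $O(\eps)$ in $\mathcal G_1$.

The equation expresses $\Psi_\xi''$ through terms of lower order in $x$, at the
price of a factor $\xi^2$. This factor is absorbed by decreasing $t$. By induction,
each $\partial_x^j\Psi$ is $O(\eps)$ in $\mathcal G_t$ for all $t<1$. Hence $\Psi$ is
smooth, and
\[
|\partial_x^j\partial_y^k\Psi|\le\eps\,C_jC^k(k!)^s .
\]
Choose $\chi_0\in C_c^\infty(-3a,3a)$ equal to $1$ on $I=(-a,a)$, and set
\[
\mu_\eps=(1+\chi_0\Psi)^2\mu .
\]
For small $\eps$, this is a positive density satisfying (i) and (ii) of
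Theorem~\ref{th:pos}. For a positive function $b$, one has the identity
$b\,\Delta_{b^2\mu}\,b^{-1}=\Delta_\mu-b^{-1}(\Delta_\mu b)$. Together with
\eqref{Psi}, it shows that
\begin{equation}\label{conj}
-h_\eps^{1/2}\,\Delta_{\mu_\eps}\,h_\eps^{-1/2}=G\quad\text{on }I\times\T,\qquad
\text{with }V_0=(\sqrt h)''/\sqrt h .
\end{equation}

\subsection{Proof of Theorem \ref{th:pos}}

It remains to prove (iii). Fix $\eps$ and $\omega$, and write
$\Delta=\Delta_{\mu_\eps}$. Let $\mathcal E_\lambda$ be the spectral subspace of
$-\Delta$ for $[0,\lambda]$. It is finite-dimensional and consists of smooth
functions.

We need the following elliptic estimate. Let $\mathcal N$ be a component of
$\cM\setminus\cZ$, and let $\cK\subset\mathcal N$ be compact. There are $C$ and
$\kappa\in(0,1)$ such that every solution of $(\partial_r^2+\Delta)F=0$ on
$(-1,1)\times\mathcal N$ with $F(0,\cdot)=0$ satisfies
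\[
\|\partial_rF(0,\cdot)\|_{H^1(\cK)}\le
C\|F\|_{L^2((-1,1)\times\mathcal N)}^{1-\kappa}
\|\partial_rF(0,\cdot)\|_{L^2(\omega\cap\mathcal N)}^{\kappa}.
\]
This combines interior elliptic regularity with two local interpolation
inequalities of \cite{LR}: the one from Cauchy data on $\{0\}\times\omega$, and the
one propagating smallness in the interior (see also \cite[Section 5]{LL}). They
are used only on a compact part of $\mathcal N$, where $\Delta$ is uniformly
elliptic.

Take $F=(-\Delta)^{-1/2}\sinh(r\sqrt{-\Delta})u$ on each component. With
$\cK=\cM\setminus\{|x|<a/2\}$, we obtain
\begin{equation}\label{interp}
\|u\|_{H^1(\cK)}\le Ce^{\sqrt\lambda}\|u\|_{L^2(\omega)}^\kappa,
\qquad u\in\mathcal E_\lambda,\quad \|u\|\le1 .
\end{equation}

\begin{proposition}\label{prop:low}
Let $\theta$ be given by Theorem~\ref{th:cyl}. For every large $\lambda$, there is
$t_\lambda\le3\lambda^{\theta-1}$ such that
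\[
\|u\|^2\le e^{C\lambda^\theta}\int_0^{t_\lambda}\|e^{t\Delta}u\|_{L^2(\omega)}^2\,dt,
\qquad u\in\mathcal E_\lambda .
\]
\end{proposition}

\begin{proof}
Let $\|u\|=1$, $d=\lceil4\lambda^\theta\rceil$ and $t_\lambda=d/(2\lambda)$. The
functions $u_j=(-\Delta/(2\lambda))^ju$ belong to $\mathcal E_\lambda$, and
$\|u_j\|\le2^{-j}$. Take $\chi\in C_c^\infty(I)$ equal to $1$ near $[-a/2,a/2]$, and
set
\[
U=(\chi h_\eps^{1/2}u_j)_{0\le j<d},\qquad
\Lambda(z_0,\dots,z_{d-1})=2\lambda(z_1,\dots,z_{d-1},0).
\]
By \eqref{conj}, the components of $(G-\Lambda)U$ are
$[G,\chi]h_\eps^{1/2}u_j$, with the additional term $2\lambda\chi h_\eps^{1/2}u_d$ in
the last one. The commutator is of first order and is supported in $\cK$.
Theorem~\ref{th:cyl}, applied with the parameter $2\lambda$, gives
\[
1\le C\|U\|+\|u\|_{L^2(\cK)}
\le Ce^{2\lambda^\theta}\Bigl(\lambda2^{-d}+\sum_{j<d}\|u_j\|_{H^1(\cK)}\Bigr).
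\]
The term $e^{2\lambda^\theta}\lambda2^{-d}$ tends to $0$. By \eqref{interp}, and since
$\theta>1/2$, there are an index $j<d$ and a unit vector $v\in L^2(\omega)$ with
$|\langle u_j,v\rangle|\ge e^{-C\lambda^\theta}$.

The entire function $\Theta(\zeta)=\langle e^{\zeta t_\lambda\Delta}u,v\rangle$
satisfies $\Theta^{(j)}(0)=(-d)^j\langle u_j,v\rangle$. Since $d^j\ge j!$, Cauchy's
inequality gives $\max_{|\zeta|\le1}|\Theta|\ge e^{-C\lambda^\theta}$. Also
$|\Theta|\le e^d$ for $|\zeta|\le2$. The two-constants theorem in
$\{|\zeta|<2\}\setminus[0,1]$ then gives
$\max_{[0,1]}|\Theta|\ge e^{-C\lambda^\theta}$, with a larger $C$. Finally,
$|\Theta'|\le d$ on $[0,1]$, so $\int_0^1|\Theta|^2\ge e^{-C\lambda^\theta}$. This
proves the proposition.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{th:pos}]
We use the iteration of \cite{LR}, with $\lambda_j=2^j$ for $j\ge j_0$. Let $A_j$ be
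the norm of the state at the beginning of stage $j$. By
Proposition~\ref{prop:low} and duality, a control of norm at most
$e^{C\lambda_j^\theta}A_j$, acting for a time $t_{\lambda_j}$, cancels the component
of the state in $\mathcal E_{\lambda_j}$. We then let the system evolve freely for a
time $\lambda_j^{(\theta-1)/2}$. This gives
\[
A_{j+1}\le2\exp\bigl(C\lambda_j^\theta-\lambda_j^{(1+\theta)/2}\bigr)A_j .
\]
As $\theta<1$, the states tend to $0$ and the norms of the controls are summable.
The total duration is less than $T$ if $j_0$ is large. The concatenated control,
extended by zero up to time $T$, steers $u_0$ to $0$.
\end{proof}

\section{Applications, comments, and open problems}\label{sec:comments}

\textbf{Non-separated operators on a rectangle.} Consider
$\partial_x^2+\partial_y(q(x,y)^2\partial_y)$ on $(-1,1)\times(0,\pi)$, with
$q=x^\gamma e^{\varphi(x,y)}$ and $\varphi$ smooth. Suppose that $\overline\omega$
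misses one point of $\{0\}\times(0,\pi)$, as is the case for the complement of a
horizontal strip. By Theorem~\ref{th:step}, the equation is never
null-controllable if $\gamma\ge4$, and is not null-controllable in small time if
$\gamma=3$. For $\gamma\ge4$, this answers the questions of \cite[Section 6]{V} on
non-separated coefficients and on horizontal strips.

\medskip\noindent\textbf{The Grushin sphere and a torus.} With its round density,
the Grushin sphere satisfies S with $q=\tan x$ and $h=\cos x$. Control from two
small polar caps needs a positive time \cite{Ta,V}. By Theorem~\ref{th:pos}, this
time is zero for some densities arbitrarily close to the round one. On $\T^2$,
take $X=\partial_x$ and $Y=(1-\cos x)\partial_y$, and let $\omega$ be a small disc
away from $\{x=0\}$. Then $T(\omega)=\infty$ for $dx\,dy$ by \cite{V}, whereas
$T(\omega)=0$ for every $\mu_\eps$. So the minimal time is not lower semicontinuous
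with respect to the density in the $C^\infty$ topology.

\medskip\noindent\textbf{A totally disconnected singular set.} Take
$q=x^8+\vartheta(y)$ in \eqref{normal}, where $\vartheta\ge0$ is smooth and vanishes
exactly on the middle-thirds Cantor set $\mathcal C$. Then
$\cZ=\{0\}\times\mathcal C$. Along a unit-speed horizontal curve of small length $r$
starting at $(0,y_0)\in\cZ$, we have $|\dot y|\le r^8+C|y-y_0|$, and hence
$|y-y_0|\le Cr^9$. It follows that $\pack(\cZ,r)\ge cr^{-9\log2/\log3}$, and
$9\log2/\log3>4$. By Theorem~\ref{th:dim}, $T(\omega)=\infty$ whenever
$\overline\omega\cap\cZ=\emptyset$, although $\cZ$ contains no arc.

\medskip\noindent\textbf{Open problems.} At step four, we have proved only that
$T(\omega)>0$. The time is known to be infinite under the additional assumptions
of \cite{V} or \cite{BHT}, and we do not know whether a smooth density can make it
finite. Theorem~\ref{th:pos} shows that the exponent $4$ in Theorem~\ref{th:dim}
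cannot be replaced by $3$, but it says nothing about the dimensions in between.
The Gevrey endpoint $s=3/2$ at step three is not covered. Finally, our densities
are explicit perturbations of rotation-invariant ones. Whether every smooth
structure of step two or three admits such a density remains open.

\begin{thebibliography}{99}

\bibitem{Ag} S. Agmon, \emph{Lectures on Exponential Decay of Solutions of
Second-Order Elliptic Equations}, Princeton University Press, 1982.

\bibitem{ABB} A. Agrachev, D. Barilari and U. Boscain, \emph{A Comprehensive
Introduction to Sub-Riemannian Geometry}, Cambridge University Press, 2019.

\bibitem{ABS} A. Agrachev, U. Boscain and M. Sigalotti, A Gauss--Bonnet-like formula
on two-dimensional almost-Riemannian manifolds, \emph{Discrete Contin. Dyn. Syst.}
20 (2008).

\bibitem{BL} I. Babu\v ska and R. Lipton, Optimal local approximation spaces for
generalized finite element methods with application to multiscale problems,
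\emph{Multiscale Model. Simul.} 9 (2011).

\bibitem{BCG} K. Beauchard, P. Cannarsa and R. Guglielmi, Null controllability of
Grushin-type operators in dimension two, \emph{J. Eur. Math. Soc.} 16 (2014).

\bibitem{BMM} K. Beauchard, L. Miller and M. Morancey, 2D Grushin-type equations:
minimal time and null controllable data, \emph{J. Differential Equations} 259
(2015).

\bibitem{BH} M. Bebendorf and W. Hackbusch, Existence of $\mathcal H$-matrix
approximants to the inverse FE-matrix of elliptic operators with
$L^\infty$-coefficients, \emph{Numer. Math.} 95 (2003).

\bibitem{BHT} V. Boulard, A. Hayat and E. Tr\'elat, Minimal time for heat
observability on almost-Riemannian surfaces, arXiv:2610.16568 (2026).

\bibitem{CM} T. H. Colding and W. P. Minicozzi II, Weyl type bounds for harmonic
functions, \emph{Invent. Math.} 131 (1998).

\bibitem{Co} J.-M. Coron, \emph{Control and Nonlinearity}, American Mathematical
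Society, 2007.

\bibitem{DKR} J. Dard\'e, A. Koenig and J. Royer, Null-controllability properties of
the generalized two-dimensional Baouendi--Grushin equation with non-rectangular
control sets, \emph{Ann. H. Lebesgue} 6 (2023).

\bibitem{FR} H. O. Fattorini and D. L. Russell, Exact controllability theorems for
linear parabolic equations in one space dimension, \emph{Arch. Rational Mech. Anal.}
43 (1971).

\bibitem{GN} N. Garofalo and D.-M. Nhieu, Lipschitz continuity, global smooth
approximations and extension theorems for Sobolev functions in
Carnot--Carath\'eodory spaces, \emph{J. Anal. Math.} 74 (1998).

\bibitem{HW} G. H. Hardy and E. M. Wright, \emph{An Introduction to the Theory of
Numbers}, 5th edition, Oxford University Press, 1979.

\bibitem{HMP} M. Hauck, C. Ma and D. Peterseim, Local approximation of $A$-harmonic
functions and the super-localization conjecture, arXiv:2610.25230 (2026).

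\bibitem{Ho} L. H\"ormander, Hypoelliptic second order differential equations,
\emph{Acta Math.} 119 (1967).

\bibitem{HWY} S. Huang, G. Wang and J. Yu, Observability and stabilizability for
Grushin-type parabolic equations in the whole space, arXiv:2611.05821 (2026).

\bibitem{KRS} H. Koch, A. R\"uland and M. Salo, On instability mechanisms for inverse
problems, arXiv:2012.01855 (2020).

\bibitem{K} A. Koenig, Non-null-controllability of the Grushin operator in 2D,
\emph{C. R. Math. Acad. Sci. Paris} 355 (2017).

\bibitem{LL} J. Le Rousseau and G. Lebeau, On Carleman estimates for elliptic and
parabolic operators. Applications to unique continuation and control of parabolic
equations, \emph{ESAIM Control Optim. Calc. Var.} 18 (2012).

\bibitem{LR} G. Lebeau and L. Robbiano, Contr\^ole exact de l'\'equation de la
chaleur, \emph{Comm. Partial Differential Equations} 20 (1995).

\bibitem{Li} P. Li, Harmonic sections of polynomial growth, \emph{Math. Res. Lett.}
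4 (1997).

\bibitem{NSW} A. Nagel, E. M. Stein and S. Wainger, Balls and metrics defined by
vector fields I: basic properties, \emph{Acta Math.} 155 (1985).

\bibitem{Ta} C. Tamekue, Null controllability of the parabolic spherical Grushin
equation, \emph{ESAIM Control Optim. Calc. Var.} 28 (2022).

\bibitem{V} R. Vanlaere, Non null-controllability properties of the Grushin-like
heat equation on 2D-manifolds, arXiv:2503.00997 (2025).

\end{thebibliography}
\end{document}
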